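# Exact conic reformulations of the Wasserstein robust mean-absolute deviation model under price limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Wu, Li, Ding and Chen reduced the long-only distributionally robust mean-absolute deviation (DR-MAD) model with the infinity-norm Wasserstein metric to two linear programs. Their returns are unbounded. We ask what remains of this reduction when returns lie in a box, as they do under price limits, and a reformulation must give the exact value of every portfolio. If the return target is active, an example with two assets shows that no finite family of convex programs suffices. If the target is void, the model can be solved in polynomial time and is second-order cone representable. Nevertheless, for $N$ observations and $m$ assets, the number of three-dimensional cones needed in the worst case is $m^{\Theta(N)}$, where $m\ge N^2$ and $N\ge64$ is a multiple of 32. For a second family of instances, with $2n+2$ assets and one extra linear portfolio constraint, we determine all possible semidefinite block structures: blocks of orders $d_1,\dots,d_K$ suffice if and only if $\sum_r2^{d_r-2}\ge2^n$. The lower bounds are unconditional and allow any number of programs and linear constraints.

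**Keywords** Wasserstein distributionally robust optimization · MAD portfolio model · Extended formulations · Second-order cone programming

**Mathematics Subject Classification** 90C15 · 90C22 · 90C60

## 1 Introduction

The mean-absolute deviation (MAD) model of Konno and Yamazaki [11] owes much of its popularity to being a linear program (LP). Chen et al. [3] showed that this advantage survives distributional robustness. Their DR-MAD model is non-convex, yet its objective is the minimum of the value functions of two small LPs.

The reduction assumes that returns can take any value in $\mathbb R^m$. A stock cannot lose more than its price, however, and many exchanges cap daily moves in both directions. For the expectation of a piecewise affine convex loss, such bounds only add variables to the LP [14]. It is natural to expect the same for DR-MAD. This paper shows that the expectation fails, and measures by how much.

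### 1.1 Related literature

#### 1.1.1 Reformulations of Wasserstein robust models

Mohajerin Esfahani and Kuhn [14] give LP reformulations for polyhedral supports. As observed in [3], their results do not cover MAD, whose center depends on the unknown distribution. Zhou and Liu [20] treat the semi-absolute deviation and impose the return target on every distribution in the ball. Both [3] and [20] obtain their LPs for the support $\mathbb R^m$. We know of no published lower bound on the size of reformulations of these models.

#### 1.1.2 Lower bounds for conic formulations

Fawzi [6], Averkov [1] and Saunderson [17] exhibit convex sets that cannot be represented with small cones at all. Their obstructions do not apply here, because our convex model is second-order cone representable. Exponential size bounds are known for the cut polytope with blocks of fixed order [7]. For the matching polytope they hold for LPs [16] and, by a recent preprint, for semidefinite programs [15].

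Our upper bound enumerates patterns, as do the formulations of Dey and Khajavirad [4] for quadratic programs with one convex variable. Our lower bounds use the factorization theorem of Gouveia, Parrilo and Thomas [8]. They also use Scheiderer's idea of examining a semialgebraic factorization near a generic point [18, 19]. We apply it on exponentially many curves at once and count how many curves one block can serve.

### 1.2 Contributions and overview

We obtain three results for DR-MAD with box support.

(i) With an active return target, the objective need not be a minimum of countably many convex functions (Proposition 1).

(ii) With a void target, the model is solvable in polynomial time, but enumeration gives an essentially smallest second-order cone reformulation. The worst-case number of cones is $m^{\Theta(N)}$ in the range stated in Theorem 1.

(iii) For an explicit family of instances, the possible orders of semidefinite blocks are exactly those satisfying a Kraft-type inequality (Theorem 2).

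Section 2 defines the model and Sect. 3 states the results. Section 4 describes the hard instances, and Sect. 5 concludes. Proofs are in the Appendix.

**Notation** The vector of ones is $e$, and $u_+=\max(u,0)$, $u_-=\max(-u,0)$. Minima and maxima of vectors are componentwise. An unmarked norm is Euclidean.

## 2 Model formulation

### 2.1 DR-MAD model with price limits

Let $\mathcal X=\{x\in\mathbb R^m:x\ge0,\ e^Tx=1\}$. We work with gross returns in $\Xi=[0,2]^m$. Since $e^Tx=1$, any box $[l,u]^m$ reduces to this one by an affine change of units.

Given observations $\hat\xi_i\in\Xi$ for $N$ days, let $\mathbb B_\varepsilon$ be the set of distributions on $\Xi$ within type-1 Wasserstein distance $\varepsilon$ of the empirical distribution. The ground norm is $\|\cdot\|_\infty$. Up to the factor $1/2$, the model of [3] with support $\Xi$ minimizes

$$F_\rho(x)=\tfrac12\max\Big\{\mathbb E_{\mathbb P}\big|\xi^Tx-\mathbb E_{\mathbb P}\xi^Tx\big|:\ \mathbb P\in\mathbb B_\varepsilon,\ \mathbb E_{\mathbb P}\xi^Tx\ge\rho\Big\}$$

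over $\mathcal X$. As in [3], the value is $+\infty$ if no distribution meets the target.

For $\rho\le0$ the target is void, and we write $F$ for the objective. This convex function is also the objective when the target is imposed on every distribution, as in [20].

### 2.2 Exact reformulations

**Definition 1** A *reformulation* of a function $G$ on a polytope $\mathcal X'\subseteq\mathcal X$ is a finite family of sets $Q_j$ such that

$$G(x)=\min_j\ \inf\{t:\ (x,t,w)\in Q_j\text{ for some }w\}\qquad\text{for all }x\in\mathcal X'.$$

Each $Q_j$ is defined by finitely many linear constraints and *blocks* $M_r(x,t,w)\succeq0$. Here $M_r$ is an affine symmetric matrix function of order $d_r\ge2$. Blocks are counted over the whole family.

Linear constraints and auxiliary variables are free, and coefficients may be arbitrary reals. Theorem 1 of [3] is a reformulation with two programs and no block. A second-order cone of dimension $k\ge3$ can be written with $k-2$ blocks of order two [2]. A lower bound on the number of such blocks therefore bounds the total dimension of the cones in any second-order cone reformulation.

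## 3 Size of reformulations of DR-MAD model

We begin with an active target. Without price limits, two convex pieces are enough [3]. With them, no finite number is.

**Proposition 1** Let $m=2$, $N=1$, $\hat\xi_1=(2,1)$, $\varepsilon=1$ and $\rho=3/2$. Then

$$F_\rho(u,1-u)=\frac12-\frac1{4(2-u)}\qquad(0\le u\le1/2).$$

Consequently, $F_\rho$ is not the pointwise minimum of finitely or countably many convex functions.

From now on the target is void. An *up move* or *down move* of length $s$ on day $i$ leads to

$$\zeta_i^+(s)=\min(\hat\xi_i+se,\,2e)\qquad\text{or}\qquad\zeta_i^-(s)=\max(\hat\xi_i-se,\,0).$$

We allow only the length $0$ and the lengths at which some asset reaches the limit. This leaves at most $2m+2$ moves per day.

A *plan* $z$ is a probability distribution on moves that gives each day mass $1/N$ and has mean length at most $\varepsilon$. Plans form a polytope $Z$. Let $q$ be the total mass of down moves and $p=1-q$. The *value* of the plan is

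$$\ell_z(x)=q\sum_{\text{up}}z\,\zeta^Tx-p\sum_{\text{down}}z\,\zeta^Tx ,$$

where each sum runs over moves, with their masses $z$ and end points $\zeta$.

**Proposition 2** For $x\in\mathcal X$, we have $F(x)=\max_{z\in Z}\ell_z(x)$.

Only one product is nonlinear in $z$, and this gives two upper bounds.

**Proposition 3** (a) For rational data and $x$, the value $F(x)$ is computable in polynomial time. A $\delta$-optimal portfolio is computable in time polynomial in the input length and $\log(1/\delta)$.

(b) $F$ has a reformulation on $\mathcal X$ with one program and at most $8N^2(2m+2)^{N+2}$ blocks of order two.

In view of (a), the size in (b) looks wasteful. Our first theorem shows that only the constant in its exponent can be improved.

**Theorem 1** Let $n\ge1$ and $L\ge2$. There is a dataset with $N=32(n+1)$, $m=nL+4$ and $\varepsilon=1/4$ such that every reformulation of $F$ on $\mathcal X$ with blocks of order two has at least $L^n$ blocks.

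In particular, let $N\ge64$ be a multiple of 32 and let $m\ge N^2$. Then the number of blocks of order two needed in the worst case lies between $m^{N/128}$ and $8N^2(2m+2)^{N+2}$.

Larger blocks can help, and for a second family we know exactly how much. Put $\kappa=2^{-12}$ and $\mathcal X_0=\{x\in\mathcal X:x_0\ge1-\kappa\}$, where $x_0$ is the weight of a designated asset.

**Theorem 2** Let $n\ge1$. There is a dataset with entries in $\{0,1,2\}$, $N=32(n+1)$, $m=2n+2$ and $\varepsilon=1/4$ with the following property. The function $F$ has a reformulation on $\mathcal X_0$ with blocks of orders $d_1,\dots,d_K$ if and only if

$$\sum_{r=1}^K2^{d_r-2}\ge2^n.\tag{1}$$

Condition (1) is also necessary for a reformulation on $\mathcal X$.

On $\mathcal X_0$, the least number of blocks of order $d\le n+2$ is therefore exactly $2^{n+2-d}$. On $\mathcal X$, a reformulation with polynomially many blocks needs one of order $n-O(\log n)$.

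**Remark 1** Both theorems exclude every finite family of LPs, whatever its size. The radius is a quarter of the price limit, so it equals $0.025$ for a limit of $\pm10\%$.

## 4 Hard instances

### 4.1 Description of datasets

Both datasets have $N=32(n+1)$ and $\varepsilon=1/4$. On $8(n+1)$ *crash days*, every asset returns $0$. Among the other days, $n+1$ are labelled $0,1,\dots,n$. Outside the crash days, every entry equals $1$ unless specified below. A day on which all entries equal $1$ is *plain*.

Asset $0$ has no further exceptional entry. A *tuning asset*, whose weight we call $\tau$, returns $2$ on day $0$.

- **Switch dataset** (Theorem 2). For $i=1,\dots,n$, two assets with weights $x_i^+$ and $x_i^-$ return $2$ and $0$ on day $i$. The remaining $23(n+1)$ days are plain. Here we set $L=2$, and any $\gamma\in(0,1/8]$ is called admissible.

- **Ladder dataset** (Theorem 1). The only admissible value is $\gamma=1/(64L^{n+2})$. For $1\le i\le n$ and $0\le j<L$, an asset with weight $x_{ij}$ returns $2-j\gamma^i$ on day $i$. Two further assets, with weights $x^+$ and $x^-$, return $2$ and $0$ on each of $17(n+1)$ *mixed days*. The remaining $6(n+1)$ days are plain.

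The entries of the Ladder dataset have $O(n^2\log L)$ bits.

### 4.2 Nearly optimal plans

Let $Y=\{0,\dots,L-1\}^n$. A *step* is a pair $a=(i,j)$ with $1\le i\le n$ and $1\le j<L$. For $y\in Y$, put $y_a=1$ if $j\le y_i$, and $y_a=0$ otherwise.

Fix a target $y^*\in Y$ and order the steps as follows. First come those with $y_a^*=1$, by increasing $i$. Then come those with $y_a^*=0$, by decreasing $i$. Ties are broken by increasing $j$. For weights $b_a>0$, define

$$\beta_b(y)=\sum_ab_a(y_a-y_a^*),\qquad I_b(y)=2\sum_{a\prec a'}b_ab_{a'}(1-y_a)y_{a'} .$$

Both vanish at $y^*$. We drop the subscript when $b_{(i,j)}=\gamma^i$. Let $J=[23/64,\,25/64]$.

**Proposition 4** For each dataset there are plans indexed by $(q,y)\in J\times Y$, affine in $q$, whose values $\ell_{q,y}$ have the following property. Let $q_0\in\big(\frac38,\frac38+\frac{\kappa}{8N}\big)$, let $y^*\in Y$, and let $\gamma$ be admissible. For all small $\omega>0$, there are $x_\omega\in\mathcal X_0$ and weights $b_{(i,j)}=\omega\gamma^i+o(\omega)$ such that

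$$F(x_\omega)-\ell_{q,y}(x_\omega)=2\big[(q-q_0+\beta_b(y))^2+I_b(y)\big]\qquad\text{on }J\times Y.\tag{2}$$

The term $I(y)$ is much smaller than $\beta(y)^2$. Each of the $L^n$ curves of plans is thus nearly optimal at its own value of $q$. The next proposition turns this into a statement of linear algebra.

**Proposition 5** For either dataset, suppose that $F$ has a reformulation on $\mathcal X_0$ with blocks of orders $d_1,\dots,d_K$. Then there are linear spaces $\Psi_r\subseteq\Theta_r$ of functions $Y\to\mathbb R^{d_r}$, with $\dim\Psi_r+\dim\Theta_r\le d_r$, that have the following property. For every $y^*$ and admissible $\gamma$, there are $\psi_{rk}\in\Psi_r$ and $\chi_{rk}\in\Theta_r$ $(1\le k\le d_r)$ with

$$\sum_{r,k}\|\psi_{rk}(y)\|^2=1,\qquad\sum_{r,k}\|\chi_{rk}(y)-\beta(y)\psi_{rk}(y)\|^2\le I(y)\qquad(y\in Y).\tag{3}$$

The spaces do not depend on $y^*$ or $\gamma$. Both lower bounds follow by counting the targets that one pair of spaces can serve.

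## 5 Conclusion

The two-LP reduction of DR-MAD does not extend to price limits. An active target can rule out every finite family of convex programs. With a void target the model remains tractable, but exact second-order cone reformulations can be nearly as large as enumeration.

Our lower bounds concern exact reformulations and worst-case data. They do not exclude small approximate LPs. We also leave open whether every box-supported instance with a void target has a polynomial-size semidefinite reformulation with large blocks.

## 6 Appendix

### 6.1 Appendix I: Proof of Proposition 1

Take a feasible distribution. Put $X=u\xi_1+(1-u)\xi_2$, $\mu=\mathbb EX\ge3/2$ and $W=X-1-u$.

Since $\xi_1\le2$, we have $\|\xi-\hat\xi_1\|_\infty\ge W_+/(1-u)+W_-$. Moreover, $\mathbb EW_-=\mathbb EW_+-(\mu-1-u)$. The radius constraint therefore gives

$$\mathbb EW_+\le\frac{(1-u)(\mu-u)}{2-u}.$$

As $W\le1-u$ and $\mu\ge1+u$, convexity gives $(X-\mu)_+\le\frac{2-\mu}{1-u}W_+$. Hence

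$$\tfrac12\mathbb E|X-\mu|=\mathbb E(X-\mu)_+\le\frac{(2-\mu)(\mu-u)}{2-u}\le\frac{3/2-u}{2(2-u)} .$$

Equality holds for the feasible distribution with mass $(3/2-u)/(2-u)$ at $(2,2)$ and the rest at $(1,0)$. This proves the formula.

We finish with the midpoint argument of [13]. If $F_\rho$ were a minimum of countably many convex functions, one of them would agree with it at two points of the segment. That function would be smaller than $F_\rho$ at their midpoint, because $F_\rho$ is strictly concave there. This is a contradiction. ∎

### 6.2 Appendix II: Proof of Proposition 2

For a random variable $X$ and an event $D$ of probability $q$,

$$\mathbb E[(q-1_D)X]=\mathbb E[(\mathbb EX-X)1_D]\le\tfrac12\mathbb E|X-\mathbb EX|,$$

with equality for $D=\{X<\mathbb EX\}$. The end point of a plan has its distribution in $\mathbb B_\varepsilon$. Taking $D$ to be the event of a down move gives $\ell_z\le F$.

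Conversely, let $\mathbb P\in\mathbb B_\varepsilon$. Couple $\xi\sim\mathbb P$ with a uniform day $i$ so that $s=\|\xi-\hat\xi_i\|_\infty$ has mean at most $\varepsilon$. Let $X=\xi^Tx$ and $D=\{X<\mathbb EX\}$.

Replace $\xi$ by $\zeta_i^-(s)\le\xi$ on $D$, and by $\zeta_i^+(s)\ge\xi$ off $D$. Since $x\ge0$, this does not decrease $\mathbb E[(q-1_D)X]$.

The maps $\zeta_i^\pm$ are affine between allowed lengths and constant after the last one. We may therefore split $s$ between the two neighbouring allowed lengths, preserving its mean, or reduce it to the last one. The result is a plan with the same value. ∎

### 6.3 Appendix III: Proof of Proposition 3

For fixed $q$, the value $\ell_z(x)$ is linear in $z$. Every vertex of a hyperplane section of a polytope lies on an edge of the polytope. Hence the maximum is attained on an edge of $Z$.

(a) Drop the length constraint, and map a plan to

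$$\Big(q,\ \text{mean length},\ \sum z\,\zeta^Tx,\ \sum_{\text{down}}z\,\zeta^Tx\Big)\in\mathbb R^4 .$$

The image is a Minkowski sum of $N$ polytopes with at most $2m+2$ vertices each. In fixed dimension, the vertices of such a sum can be listed with their summands in polynomial time [9].

Now restore the length constraint. Every vertex of the resulting polytope is an old vertex, or the point where a segment between two old vertices meets the cutting hyperplane. This gives polynomially many feasible candidates.

The value of a plan is the first coordinate times the third, minus the fourth. By the argument above, it is maximized on a segment between two candidates. On each segment it is a univariate quadratic.

We obtain $\max_z\ell_z(x)$ and a maximizing plan, hence a subgradient, in polynomial time. The ellipsoid method [10] gives the second claim.

(b) An edge of $Z$ is determined by its support and by whether the length constraint is tight along it. The support has at most $N+2$ moves, including one from each day. So there are at most

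$$2(2m+2)^N\big(N(2m+2)+1\big)^2\le8N^2(2m+2)^{N+2}$$

edges. Along an edge parametrized by $u\in[0,1]$, the function $t-\ell_z(x)$ is quadratic in $u$, with coefficients linear in $(x,t)$. By the Markov–Lukács theorem, it is nonnegative on $[0,1]$ exactly when it equals $(1,u)M(1,u)^T+\alpha u(1-u)$ for some $M\succeq0$ and $\alpha\ge0$. This uses one block of order two per edge. ∎

### 6.4 Appendix IV: Proof of Proposition 4

**Step 1: a dual bound.** Given $q$, $\lambda\ge0$ and $\eta\in\mathbb R$, put

$$A_i=\max_{s\ge0}\{q\,\zeta_i^+(s)^Tx-\lambda s\},\qquad B_i=\eta+\max_{s\ge0}\{-p\,\zeta_i^-(s)^Tx-\lambda s\}.$$

Every plan with down mass $q$ satisfies

$$\ell_z(x)\le\lambda\varepsilon-\eta q+\frac1N\sum_i\max(A_i,B_i).\tag{4}$$

Equality holds if the mean length is $\varepsilon$ and every move used attains the maximum for its day.

**Step 2: locating $q$.** Let $x^0$ be the portfolio consisting of asset $0$ alone. With $\lambda=q$ and $\eta=q+\min(p,q)$, inequality (4) gives

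$$\ell_z(x^0)\le\begin{cases}\frac9{32}-2(q-\frac38)^2,&q\le\frac12,\\[2pt] \frac14,&q\ge\frac12.\end{cases}$$

The value $9/32$ is attained as follows. Move the crash days down by $0$, mass $1/8$ down by $1$, mass $1/8$ up by $1$, and the rest up by $0$.

Always $|\ell_z(x)|\le2pq\le1/2$ on $\mathcal X$, so $|\ell_z(x)-\ell_z(x^0)|\le\kappa$ on $\mathcal X_0$. A plan optimal for $x\in\mathcal X_0$ therefore has $\ell_z(x^0)\ge9/32-2\kappa$. This forces $q\in J$.

**Step 3: best moves.** Let $x\in\mathcal X_0$ and $q\in J$. Take $\eta=2q$ and $\lambda=q-\theta$, where $0\le\theta\le\kappa$. On a crash day, $A_i=2\theta<2q=B_i$, and the best move is down by $0$.

On any other day, each entry is $0$ or lies in $[1,2]$. Let $o_i$ be the total weight of the zero entries, and let $v_i=\sum_jx_j(\hat\xi_{ij}-1)_+$. Let $c_i(s)$ be the total weight of the assets with $\hat\xi_{ij}+s\ge2$.

The function $\zeta_i^-(s)^Tx$ decreases at rate at least $1-\kappa$ before $s=1$, and at rate at most $\kappa$ afterwards. So the best down move has length $1$, and $B_i=2q-pv_i-\lambda$. Consequently,

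$$A_i=q(1+v_i-o_i)+G_i,\qquad A_i-B_i=v_i-qo_i+G_i-\theta,\tag{5}$$

where $G_i=\max_{s\ge0}\int_0^s(\theta-qc_i(u))\,du$.

**Step 4: an identity.** For weights $b$, put

$$q^\circ=q_0+\sum_ab_ay_a^*,\qquad\pi_a=q^\circ-\frac{b_a}2-\sum_{a'\prec a}b_{a'}.$$

Expanding the square and using $y_a^2=y_a$ gives

$$(q-q_0+\beta_b(y))^2+I_b(y)=(q-q^\circ)^2+2\sum_ab_ay_a(q-\pi_a).$$

The left side has minimum $0$, attained at $(q_0,y^*)$. Thus (2) follows once we have $F(x_\omega)=\max_{J\times Y}\ell_{q,y}(x_\omega)$ and

$$\ell_{q,y}(x_\omega)=\text{const}-2(q-q^\circ)^2+4\sum_ab_ay_a(\pi_a-q).\tag{6}$$

In all plans below, crash days move down by $0$ and day $0$ moves up by $0$.

**Step 5: the Switch dataset.** The plan $(q,y)$ moves day $i$ up by $0$ if $y_i=1$, and down by $1$ otherwise. From the plain days, it moves mass $q-\frac14-\frac1N\sum_i(1-y_i)$ down by $1$, mass $\frac12-q$ up by $1$, and the rest up by $0$.

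These masses are nonnegative, the down mass is $q$, and the mean length is $1/4$. Direct calculation gives

$$\ell_{q,y}(x)=\frac32q-2q^2+\frac1N\Big(q\tau+\sum_{i=1}^n\big[(q-1)x_i^++y_i(x_i^+-qx_i^-)\big]\Big).\tag{7}$$

Take $\theta=0$ in (5), so that $G_i=0$. Then $A_i-B_i$ equals $0$ on plain days, $\tau$ on day $0$, and $x_i^+-qx_i^-$ on day $i$. For each $q\in J$, some $y$ therefore gives equality in (4). By Step 2,

$$F(x)=\max_{J\times Y}\ell_{q,y}(x)\qquad\text{for all }x\in\mathcal X_0.\tag{8}$$

Now choose

$$b_i=\omega\gamma^i,\qquad x_i^-=4Nb_i,\qquad x_i^+=\pi_ix_i^-,\qquad\tau=4N\big(q^\circ-\tfrac38\big)-\sum_ix_i^+,$$

and put the remaining weight on asset $0$. Then (7) becomes (6). As $\omega\to0$, $\tau$ tends to $4N(q_0-3/8)\in(0,\kappa/2)$. Hence $x_\omega\in\mathcal X_0$ for small $\omega$.

**Step 6: the Ladder dataset.** Let $h=\frac1N\sum_iy_i\gamma^i\le1/32$. The plan $(q,y)$ does the following.

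- It moves day $i$ up by $y_i\gamma^i$.
- From the plain days, which have total mass $3/16$, it moves mass $\frac12-q-h$ up by $1$ and the rest down by $1$.
- From the mixed days, it moves mass $\frac1{16}-h$ down by $1$ and the rest up by $0$.

Again the masses are nonnegative, the down mass is $q$, and the mean length is $1/4$.

Consider the equations $b_a\pi_a=q_0\omega\gamma^i$ for $a=(i,j)$, in the unknowns $b$. At $b=0$ their Jacobian is $q_0$ times the identity. By the implicit function theorem, they have a solution $b_a=\omega\gamma^i+O(\omega^2)$.

Put $\nu=4Nq_0\omega$ and $\sigma_a=\nu(1/\pi_a-2)$. The numbers $\pi_a$ decrease along $\prec$ and tend to $q_0<1/2$. So for small $\omega$, $\sigma_{(i,j)}$ is positive and increasing in $j$. We may therefore choose nonnegative weights with

$$x_{i0}+\dots+x_{i,j-1}=\sigma_{(i,j)}\quad(1\le j<L),\qquad x_{i,L-1}=x^+=\nu,\qquad x^-=2\nu .$$

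The weight $\tau$ is chosen below and tends to $4N(q_0-3/8)$. Asset $0$ receives the rest.

Apply (5) with $\theta=\nu(1-2q)$. For $q\in J$, we have $0<\theta<q\nu<\nu/2$. For small $\omega$, the days behave as follows.

- On a plain day, $G_i=\theta$ is attained at $s=1$, and $A_i=B_i$.
- On a mixed day, $G_i=0$ is attained at $s=0$, and $A_i-B_i=\nu-2q\nu-\theta=0$.
- On day $0$, $G_i=0$ is attained at $s=0$, and $A_i-B_i=\tau-\theta>0$.
- On day $i\in\{1,\dots,n\}$, we have $o_i=0$ and $v_i\ge\nu/2$, so $A_i>B_i$. The integrand in $G_i$ equals $\theta-q\sigma_{(i,j)}$ between $(j-1)\gamma^i$ and $j\gamma^i$. It is negative beyond $(L-1)\gamma^i$.

Thus, for each $q\in J$, some $y$ gives equality in (4). By Step 2, $F(x_\omega)=\max_{J\times Y}\ell_{q,y}(x_\omega)$.

For arbitrary $y$, the value of the plan is the right side of (4) with the integral for day $i$ stopped at $y_i\gamma^i$. This gives

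$$\ell_{q,y}(x_\omega)=-2q^2+\Big(\frac32+\frac\tau N+c\Big)q+c'+\frac1N\sum_{a=(i,j)}y_a\gamma^i(\theta-q\sigma_a),$$

where $c,c'=O(\omega)$ do not depend on $q$, $y$ or $\tau$. Finally,

$$\frac{\gamma^i}N(\theta-q\sigma_a)=\frac{\gamma^i\nu}{N\pi_a}(\pi_a-q)=4b_a(\pi_a-q).$$

Choosing $\tau=N(4q^\circ-\frac32-c)$ gives (6). ∎

### 6.5 Appendix V: Proof of Proposition 5

**Factorization.** Add the constraint $x\in\mathcal X_0$ to every program, and discard empty programs. For this proof, regard linear inequalities as blocks of order one. Add the constant block $1$ to each program.

On each $Q_j$, the affine function $t-\ell_{q,y}(x)$ is nonnegative. Hence there are $d_r\times d_r$ matrices $U_r(q,y)$ such that

$$\tfrac12\big(t-\ell_{q,y}(x)\big)=\sum_{r\text{ in }Q_j}\operatorname{tr}\big(U_r(q,y)\,M_r(x,t,w)\,U_r(q,y)^T\big)\qquad\text{on }Q_j.\tag{9}$$

This is the argument of [8]. Restrict to the affine hull of $Q_j$, and compress each block to its range at a relative interior point of $Q_j$. The system is then strictly feasible, and semidefinite duality gives (9).

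Condition (9) is semialgebraic in $q$ and the matrices. By definable choice [5], we may take each $U_r(\cdot,y)$ to be semialgebraic.

Let $U_r(q)$ be the linear map sending $v\in\mathbb R^{d_r}$ to the function $y\mapsto U_r(q,y)v$. Outside finitely many values of $q$, all the $U_r$ are continuously differentiable and have locally constant rank [5]. Fix $q_0$ outside this finite set and inside the interval of Proposition 4. Define

$$\Theta_r=\operatorname{range}U_r(q_0),\qquad\Psi_r=U_r'(q_0)\ker U_r(q_0).$$

Clearly $\dim\Psi_r+\dim\Theta_r\le d_r$.

Suppose that $U_r(q_0)v=0$ and $U_r'(q_0)v\notin\Theta_r$. Since $U_r(q)v/(q-q_0)\to U_r'(q_0)v$, the rank of $U_r(q)$ would exceed $\dim\Theta_r$ near $q_0$. This is excluded, so $\Psi_r\subseteq\Theta_r$. In particular, $\Psi_r=0$ for blocks of order one.

**Passage to the limit.** Fix $y^*$ and $\gamma$. Choose feasible points $(x_\omega,t,w)$ with $t\le F(x_\omega)+\omega^3$. Along a sequence $\omega\to0$, they all lie in one program.

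Write $M_r(x_\omega,t,w)=\sum_{k=1}^{d_r}v_{rk}v_{rk}^T$ for the blocks of that program, and put $v_{rk}=0$ for the other blocks. By (2) and (9),

$$\sum_{r,k}\|U_r(q,y)v_{rk}\|^2=(q-q_0+\beta_b(y))^2+I_b(y)+O(\omega^3)\tag{10}$$

uniformly on $J\times Y$.

Project $v_{rk}$ onto the orthogonal complement of $\bigcap_{q\in J}\ker U_r(q)$. This leaves (10) unchanged. Finitely many of the maps $U_r(q)$ are jointly injective on that complement, so the projected vectors are bounded. Pass to a subsequence with $v_{rk}\to\bar v_{rk}$. Then

$$\sum_{r,k}\|U_r(q,y)\bar v_{rk}\|^2=(q-q_0)^2 .$$

Thus $\bar v_{rk}\in\ker U_r(q_0)$, and $\psi_{rk}=U_r'(q_0)\bar v_{rk}$ belongs to $\Psi_r$. Dividing by $(q-q_0)^2$ and letting $q\to q_0$ gives the first part of (3).

At $q=q_0$, equation (10) shows that $U_r(q_0)v_{rk}/\omega$ is bounded. Along a further subsequence, it converges to some $\chi_{rk}\in\Theta_r$.

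Now take $q=q_0-\beta_b(y)$. Since $\beta_b/\omega\to\beta$, differentiability at $q_0$ gives

$$U_r(q,y)v_{rk}/\omega\to\chi_{rk}(y)-\beta(y)\psi_{rk}(y).$$

Since $I_b/\omega^2\to I$, equation (10) yields the second part of (3) with equality. Dropping the blocks of order one preserves the first part and leaves an inequality in the second. ∎

### 6.6 Appendix VI: Proof of Theorem 1

We first estimate $\beta$ and $I$ for either dataset. Let $y\ne y^*$, and let $i$ be the first index with $y_i\ne y_i^*$. Call $a\prec a'$ an inversion if $y_a=0$ and $y_{a'}=1$.

Two steps of the same day never form an inversion. Nor does any inversion contain a step of a day $i'<i$. Indeed, if such a step has value $0$, all later steps belong to days at most $i'$ and have value $0$. If it has value $1$, all earlier steps belong to days at most $i'$ and have value $1$.

Summing geometric series, with $\gamma\le1/(4L)$, we obtain

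$$|\beta(y)-(y_i-y_i^*)\gamma^i|\le2L\gamma^{i+1},\qquad I(y)\le8L^2\gamma^{2i+1}.\tag{11}$$

In particular, $|\beta(y)|\ge\gamma^i/2$ and $I(y)\le32L^2\gamma\,\beta(y)^2$.

Now take the Ladder dataset and a reformulation on $\mathcal X$ with $K$ blocks of order two. It is also a reformulation on $\mathcal X_0$, so Proposition 5 applies. Ignore the blocks with $\Psi_r=0$. For each other block, $\Psi_r=\Theta_r$ is spanned by a single function $\phi_r$.

Fix $y^*$, and write $\psi_{rk}=\alpha_{rk}\phi_r$. Let $R(y^*)=\{r:\phi_r(y^*)\ne0\}$. The second part of (3) at $y^*$ gives $\chi_{rk}(y^*)=0$. Hence $\chi_{rk}$ vanishes identically for $r\in R(y^*)$. Define

$$H(y^*,y)=\sum_{r\in R(y^*)}\Big(\sum_k\alpha_{rk}^2\Big)\|\phi_r(y)\|^2 .$$

The functions $\phi_r$ do not depend on $y^*$, so the matrix $H$ has rank at most $K$. By (3), $H(y^*,y^*)=1$. For $y\ne y^*$,

$$0\le H(y^*,y)\le\frac{I(y)}{\beta(y)^2}\le32L^2\gamma=\frac1{2L^n}.$$

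Thus $H$ is strictly diagonally dominant of order $L^n$, and $K\ge L^n$.

For the last assertion, take $n=N/32-1\ge N/64$ and $L=\lfloor(m-4)/n\rfloor\ge\sqrt m$. Add copies of asset $0$ to reach $m$ assets. Setting their weights to zero is a linear constraint, so $K\ge L^n\ge m^{N/128}$. The upper bound is Proposition 3(b). ∎

### 6.7 Appendix VII: Proof of Theorem 2

We use the Switch dataset, for which $Y=\{0,1\}^n$.

**Necessity.** It suffices to consider reformulations on $\mathcal X_0$. Fix $y^*$, apply Proposition 5, and let $\gamma\to0$. The functions $\psi_{rk}$ are bounded, so they converge along a subsequence. By (3), one of the limits, say $\psi\in\Psi_r$, satisfies $\psi(y^*)\ne0$. We *charge* $y^*$ to this block $r$. Let $\chi^\gamma\in\Theta_r$ be the corresponding functions $\chi_{rk}$.

Let $C_i$ be the set of points that agree with $y^*$ in the first $i$ coordinates, and let $D_i=C_{i-1}\setminus C_i$. By (11), on $C_{i-1}$ we have

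$$\beta/\gamma^i\to\pm1_{D_i},\qquad I/\gamma^{2i}\to0,$$

where the sign depends only on $y_i^*$. Therefore (3) gives $\chi^\gamma/\gamma^i\to\pm\psi1_{D_i}$ on $C_{i-1}$.

The space $\Theta_r|_{C_{i-1}}$ of restrictions is closed, so it contains $\psi1_{D_i}$. It also contains $\psi$, because $\Psi_r\subseteq\Theta_r$. Hence it contains $\psi1_{C_i}$, which is nonzero and vanishes on $D_i$. It follows that

$$\dim\Theta_r|_{D_i}\le\dim\Theta_r|_{C_{i-1}}-1.\tag{12}$$

Consider the binary tree whose nodes are the subcubes obtained by fixing an initial segment of coordinates. We claim that each node $C$ contains at most $2^{\dim\Theta_r|_C-1}$ points charged to $r$. We argue upward from the leaves.

- At a charged leaf, the dimension is at least one.
- If at most one child of $C$ contains charged points, the claim follows because restriction does not increase dimension.
- If both children contain charged points, (12) applies to each of them. Each then contains at most $2^{\dim\Theta_r|_C-2}$ charged points.

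This proves the claim. A block that is charged at all has $\Psi_r\ne0$, so $\dim\Theta_r\le d_r-1$. It is therefore charged at most $2^{d_r-2}$ times. All $2^n$ points are charged, which proves (1).

**Sufficiency.** Assume (1), with $d_1\ge\dots\ge d_K$. As in Kraft's construction [12], list $Y$ lexicographically and cut it into consecutive pieces of sizes $2^{\min(d_r-2,n)}$ until it is exhausted. Each piece is a subcube.

For $x\in\mathcal X_0$, each quadratic (7) attains its maximum over $q\in\mathbb R$ inside $J$. By (8), $t\ge F(x)$ is thus equivalent to

$$f(q,y):=\tfrac12\big(t-\ell_{q,y}(x)\big)\ge0\qquad\text{on }\mathbb R\times Y.$$

Fix a piece with set $S$ of free coordinates, and let $v=(1,q,(y_i)_{i\in S})$. We claim that $f\ge0$ for all real $q$ and all $y$ in the piece if and only if, as functions there,

$$f=v^TMv+\sum_{i\ne j}\alpha_{ij}y_i(1-y_j)+\sum_i\alpha_iy_i+\sum_i\alpha_i'(1-y_i)\tag{13}$$

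for some $M\succeq0$ and nonnegative multipliers, with indices in $S$.

The "if" direction is clear. For the converse, complete the square in (7):

$$f=\Big(q-c+\sum_{i\in S}b_iy_i\Big)^2+g(y),\qquad b_i=\frac{x_i^-}{4N}\ge0,$$

where $c$ does not depend on $(q,y)$. The function $g=\min_qf$ is a nonnegative quadratic on the piece, and its cross coefficients are nonpositive.

Replace $y_i^2$ by $y_i$ and each product $y_iy_j$ by a variable $w_{ij}\le\min(y_i,y_j)$. Minimize the resulting linear function over $0\le y\le1$. This standard relaxation is exact, because rounding all coordinates at one uniform threshold gives $\mathbb E\,y_iy_j=\min(y_i,y_j)$. LP duality then writes $g-\min g$ as the last three sums in (13). The square and the constant $\min g\ge0$ form $v^TMv$, which proves the claim.

Identity (13) is a system of linear equations in $x$, $t$, $M$ and the multipliers. Its only block has order $|S|+2\le d_r$. Imposing it for every piece, and padding with zeros where blocks or rows are left over, gives the required reformulation. ∎
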